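# AN ALGORITHM FOR NONLINEAR LEAST-SQUARES AND NONCONVEX PROBLEMS WITH AN UNKNOWN LINEAR SCALING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Suppose that a function of $n$ variables, not necessarily convex, has a 1-Lipschitz gradient after an unknown linear change of variables, whose singular values lie in a known interval $[r_0,Rr_0]$. Let $\Delta$ be a known bound on the initial optimality gap. We give a randomized algorithm which, with probability at least $0.8$, returns a point whose gradient in the unknown variables has norm at most $\epsilon$. It uses $O(n^6\ln^5(2nR)(1+\Delta/\epsilon^2))$ evaluations, whereas the classical bound is quadratic in $R$. We also prove that deterministic algorithms using values and gradients need $2^{\Omega(n)}$ evaluations, already for some constant $\Delta/\epsilon^2$ and $\ln R=O(n)$. The algorithm applies to least-squares problems whose scaled Jacobian is bounded and Lipschitz.

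**Key Words:** Nonlinear least squares, Scaling, Nonconvex optimization, Evaluation complexity, Randomization.

## 1. INTRODUCTION

Our subject is the problem

$$\text{Minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is a $C^1$-function with gradient $g$. The motivating case is $f=\frac12\|F\|^2$, where $F:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$. Norms are Euclidean and arithmetic is exact.

Martínez and Santos [16] search along a parabola determined by a Gauss-Newton direction and a scaled gradient. Their scaling is built from the sizes of the variables, while Marquardt [15] and Moré [17] use the columns of $J$. All these rules are guesses at the variables in which the problem is well behaved. We ask whether an algorithm can be guaranteed to compete with the best such guess.

Suppose that $y\mapsto f(Sy)$ has a 1-Lipschitz gradient, and that $f(x^0)-\inf f\le\Delta$. If $S$ is known, steepest descent in $y$ reaches $\|S^Tg\|\le\epsilon$ in $O(\Delta/\epsilon^2)$ steps. If we know only that the singular values of $S$ lie in $[r_0,r_1]$, the bound for steepest descent in $x$ is $O(R^2\Delta/\epsilon^2)$, where $R=r_1/r_0$. Solving the unscaled problem very accurately is no remedy, because stationary points cannot in general be found at a cost polylogarithmic in the accuracy, even for $n=2$ [6].

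We prove two results:

a) A randomized algorithm replaces the factor $R^2$ by a polynomial in $n$ and $\ln R$. Its guarantee holds simultaneously for all such matrices $S$, diagonal or not. It requires neither convexity nor a Lipschitz Hessian.

b) No deterministic algorithm based on values and gradients has a bound polynomial in $n$, $\ln R$ and $\Delta/\epsilon^2$.

For convex functions, logarithmic dependence on the scaling is a classical property of the ellipsoid method [18]. Lee and Valiant [14] extended that method to star-convex functions by Gaussian sampling, and theirs is the closest result that we know. Kunstner et al. [13] compete with the best diagonal scaling, up to a factor $O(\sqrt n)$, for strongly convex functions. Online scaling [4] competes with the best matrix asymptotically, with an overhead polynomial in the original conditioning. Optimal preconditioners for a fixed matrix, or at a given root of a polynomial system, are computed in [2, 7]. Separations between randomized and deterministic methods are known for nonsmooth problems [8]. To our knowledge, neither a) nor b) was known for smooth nonconvex problems.

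Section 2 contains the algorithm and its analysis, Section 3 the lower bound, and Section 4 the limitations and some open questions.

## 2. THE NEW ALGORITHM

Let $x^0\in\mathbb R^n$, $\epsilon>0$, $0<r_0\le r_1$, $R=r_1/r_0$ and $\bar f\ge f(x^0)+\epsilon^2$. Let $V$ be the set of vectors $v$ with $\|v\|\le r_1$ such that

$$t\mapsto\min\{f(y+tv),\bar f\}-t^2/2\quad\text{is concave on }\mathbb R\text{ for every }y\in\mathbb R^n. \tag{2}$$

These are the directions along which the curvature of $f$ is at most 1 below the level $\bar f$. Indeed, suppose that $f(y+tv)-t^2/2$ is concave on each interval where $f(y+tv)<\bar f$. Then the function in (2) is continuous and is locally touched from above by an affine function at every point, so it is concave.

The set $V$ is compact and symmetric, and the algorithm does not know it. Throughout this section we make one assumption on it:

**(A)** $V$ contains every $v$ with $\|v\|\le r_0$.

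We measure stationarity by

$$\gamma(y)=\max_{v\in V}g(y)^Tv .$$

If $S$ has singular values in $[r_0,r_1]$ and $f(S\,\cdot)$ has a 1-Lipschitz gradient, then $Su\in V$ whenever $\|u\|\le1$. Hence (A) holds, and $\|S^Tg(y)\|\le\gamma(y)$ for every such $S$.

A minimum of concave functions is concave, so (2) persists when $\bar f$ is replaced by any $c\le\bar f$. Therefore, if $v\in V$ and $f(y)<c\le\bar f$,

$$\min\{f(y+tv),c\}\le f(y)+t\,g(y)^Tv+t^2/2\qquad\text{for all }t. \tag{3}$$

We use the following parameters, without trying to optimize the constants:

$$C=10^9,\qquad \ell=\lceil\ln(4nR^2)\rceil,\qquad \eta=\frac1{Cn\ell},\qquad \alpha=\frac{\eta^2}{n},\qquad \beta=\alpha\eta,$$

$$K=\frac{2\ell}{\beta}=2C^3n^4\ell^4,\qquad \sigma=\frac{\eta\epsilon^2}{Cn}.$$

**Algorithm 2.1**

Given $x^k$, iteration $k$ is as follows.

**Step 1:** Choose $\hat x$ with $f(\hat x)\le f(x^k-r_0^2g(x^k))$. If $f(\hat x)\le f(x^k)-\sigma$, set $x^{k+1}=\hat x$ and end the iteration, which is *successful*.

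**Step 2:** Set $B_0=\dfrac{4n}{\sigma r_0^2}I$. Draw $N$ uniformly from $\{K,\dots,2K-1\}$.

**Step 3:** For $j=0,\dots,N$, do (3.a) to (3.c).

(3.a) Draw a Gaussian vector $s_j$ with mean $0$ and covariance $B_j^{-1}$. Set $y_j=x^k+s_j$.

(3.b) If $f(y_j)\le f(x^k)-\sigma$, set $x^{k+1}=y_j$ and end the iteration, which is *successful*.

(3.c) Let $w_j$ be the projection of $\dfrac{f(y_j)-f(x^k)+2\sigma}{100\sigma}$ on $[0,1]$. Set

$$B_{j+1}=(1-\beta-\alpha w_j)B_j+\alpha w_j\,B_js_js_j^TB_j. \tag{4}$$

**Step 4:** Set $x^{k+1}=x^k$ and report the *candidate* $z^k=y_N$.

At Step 1, one may take the better of $x^k-r_0^2g(x^k)$ and the result of a Gauss-Newton search such as that of [16]. Our counts refer to the plain choice $\hat x=x^k-r_0^2g(x^k)$.

**Theorem 2.1**

Assume (A). Algorithm 2.1 is well-defined. An iteration uses one gradient, at most $2K+1$ new values of $f$, and $O(n^2K)$ arithmetic operations. Conditionally on the previous iterations, with probability at least $0.9$, either iteration $k$ is successful or

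$$\gamma(z^k)\le\epsilon\quad\text{and}\quad f(z^k)<f(x^k)+98\sigma .$$

**Proof.**

Since $\alpha+\beta<1/2$, every $B_j$ is positive definite. If $B_j^{-1}=U_jU_j^T$ and $s_j=U_j\xi$, with $\xi$ standard Gaussian, we can take

$$U_{j+1}=U_j[(1-\beta-\alpha w_j)I+\alpha w_j\xi\xi^T]^{-1/2}.$$

This is a rank-one correction of a multiple of $U_j$, which proves the statements about cost.

Write $x=x^k$, $c=f(x)+98\sigma\le\bar f$ and $A=\{y:f(y)\le f(x)-\sigma\}$. We may suppose that Step 1 is not successful. Then (A) and (3) give $r_0^2\|g(x)\|^2<2\sigma$.

For the analysis, continue (3.a) and (3.c) for all $j<2K$, ignoring the test (3.b). The resulting sequence is independent of $N$. Let $E_j$ be the event that none of $y_0,\dots,y_{j-1}$ belongs to $A$.

*(i) Most samples lie below the level $c$.*

Let $w(y)$ be the weight which (3.c) assigns to $y$, and let $W_j=\mathbb E[w_j\mid B_j]$. By (A) and (3),

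$$100\sigma\,w(x+s)\le2\sigma+|g(x)^Ts|+\|s\|^2/(2r_0^2).$$

Hence $W_0\le(2+1/\sqrt2+1/8)/100\le0.03$.

Condition on $B_j$ and write $s_j=B_j^{-1/2}\xi_j$. Then $B_{j+1}=B_j^{1/2}(I+X)B_j^{1/2}$, where

$$X=-\beta I+\alpha w_j(\xi_j\xi_j^T-I).$$

Put $Y=\mathbb E[w_j(\xi_j\xi_j^T-I)\mid B_j]$. In the variable $\xi=B_j^{1/2}s$, the ratio of the new sampling density to the old one is

$$\exp\left(\tfrac12\ln\det(I+X)-\tfrac12\xi^TX\xi\right)\ge1-\tfrac12\operatorname{tr}\big(X(\xi\xi^T-I)\big)-\tfrac12\|X\|_F^2 .$$

Here we used $e^t\ge1+t$, and $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$. Multiply by $1-w\in[0,1]$ and integrate against the old density. This gives

$$W_{j+1}\le W_j-\tfrac12\operatorname{tr}(XY)+\tfrac12\|X\|_F^2 .$$

Still conditionally on $B_j$,

$$\mathbb E\operatorname{tr}(XY)=\alpha\|Y\|_F^2-\beta\operatorname{tr}Y\ge-\frac{n\beta^2}{4\alpha},$$

$$\mathbb E\|X\|_F^2\le2n\beta^2+2\alpha^2n(n+1)\le6\alpha^2n^2 .$$

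Thus, for $j<2K$,

$$\mathbb EW_j\le0.03+2K\left(\frac{n\beta\eta}8+3\alpha^2n^2\right)=0.03+\frac{12.5}C .$$

Since $w(y)=1$ when $f(y)\ge c$, we obtain

$$\mathbb P(f(y_N)\ge c)\le0.04. \tag{5}$$

*(ii) The distribution becomes wide along each direction of $V$.*

For $v\in V\setminus\{0\}$, put $\lambda_j(v)=\sigma v^TB_jv$. We claim that

$$\mathbb E[\lambda_{j+1}(v)\mathbf 1_{y_j\notin A}\mid B_j]\le(1-\beta/2)\lambda_j(v)+\alpha. \tag{6}$$

Write $\lambda=\lambda_j(v)$ and $\zeta=\sqrt{\sigma/\lambda}\,v^TB_js_j$. Given $B_j$, the variable $\zeta$ is standard Gaussian and independent of $s'=s_j-\zeta\sqrt{\sigma/\lambda}\,v$. By (4),

$$\lambda_{j+1}(v)=\lambda\,[1-\beta+\alpha w_j(\zeta^2-1)]>0 .$$

We prove (6) conditionally on $s'$ as well. Define

$$\tau(\zeta)=\frac{\min\{f(x+s'+\zeta\sqrt{\sigma/\lambda}\,v),\,c\}-f(x)}\sigma .$$

By (2), $\tau(\zeta)-\zeta^2/(2\lambda)$ is concave. Moreover, $w_j=\max\{0,\tau+2\}/100$, and $y_j\in A$ exactly when $\tau\le-1$.

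Let $\varphi$ be the standard Gaussian density, and let $b=\sqrt{3\ln(1/\eta)}$. We have $\varphi(b)=\eta^{3/2}/\sqrt{2\pi}$ and $\eta\le10^{-9}$, so

$$b\ge2,\qquad\varphi(b+1)\ge2\eta^2\ge2\alpha,\qquad \mathbb E[|\zeta|^3\mathbf 1_{|\zeta|>b}]=2(b^2+2)\varphi(b)\le\eta/2. \tag{7}$$

There are three cases.

First, if $\lambda\le1$, then (6) follows from $w_j(\zeta^2-1)\le\zeta^2$.

Second, suppose that $\lambda>1$ and $\tau(\zeta_0)\le-2$ for some $|\zeta_0|\le b$. By concavity, there is a number $\theta$ such that

$$\tau(\zeta)\le-2+\theta(\zeta-\zeta_0)+(\zeta-\zeta_0)^2/2 .$$

Hence $\tau\le-1$ on an interval of length 1 with endpoint $\zeta_0$. By (7), this interval has probability at least $2\alpha$. The expectation in (6) is then at most $\lambda[(1-\beta)(1-2\alpha)+\alpha]\le(1-\beta)\lambda$.

Third, suppose that $\lambda>1$ and $\tau>-2$ on $[-b,b]$. Then $w_j-\zeta^2/(200\lambda)$ is concave on this interval. Let $l(\zeta)$ be the affine function which agrees with $w_j$ at $\zeta=\pm1$, and put

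$$e(\zeta)=w_j-l(\zeta)-\frac{\zeta^2-1}{200\lambda}.$$

The function $e$ is concave on $[-b,b]$ and vanishes at $\pm1$, so $e(\zeta)(\zeta^2-1)\le0$ there. For $|\zeta|>b$ we have $e(\zeta)\le1+|\zeta|/2\le|\zeta|$. Also, $\mathbb E[l(\zeta)(\zeta^2-1)]=0$ and $\mathbb E(\zeta^2-1)^2=2$. By (7),

$$\mathbb E[w_j(\zeta^2-1)]\le\frac1{100\lambda}+\frac\eta2 .$$

Since $\alpha\eta=\beta$, this completes the proof of (6).

Now $\lambda_0(v)\le4nR^2\le e^\ell$ and $(1-\beta/2)^K\le e^{-\ell}$. Iterating (6), we get

$$\mathbb E[\lambda_N(v)\mathbf 1_{E_N}]\le1+2\alpha/\beta\le3/\eta. \tag{8}$$

This also holds for $v=0$, with $\lambda_N(0)=0$.

*(iii) The candidate is nearly stationary.*

We first reduce $V$ to finitely many vectors, by the argument of Kiefer and Wolfowitz [10]. Let $\Sigma$ maximize the determinant over the convex hull of $\{vv^T:v\in V\}$. By (A), $\Sigma$ is positive definite. Differentiating $\ln\det$ in the direction $vv^T-\Sigma$ shows that $v^T\Sigma^{-1}v\le n$ for all $v\in V$. By Carathéodory's theorem, $\Sigma$ is a convex combination $\sum_i\mu_iv_iv_i^T$ of at most $2n^2$ terms, with $v_i\in V$. The Cauchy-Schwarz inequality gives

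$$\gamma(y)^2\le n\sum_i\mu_i\,(g(y)^Tv_i)^2\qquad\text{for all }y. \tag{9}$$

By (8) and Markov's inequality,

$$\mathbb P\Big(E_N\text{ and }\sum_i\mu_i\lambda_N(v_i)>100/\eta\Big)\le0.03. \tag{10}$$

Let $p_j=\mathbb P(y_j\in A\mid B_j)$. The events $E_j\cap\{y_j\in A\}$ are disjoint, so $\mathbb E[p_N\mathbf 1_{E_N}]\le1/K$.

Put $t_i=\sqrt{\sigma/(1+\lambda_N(v_i))}$, so that $t_i^2v_i^TB_Nv_i\le1$. Given $N$ and $B_N$, the density ratio of $y_N\pm t_iv_i$ to $y_N$ has second moment $\exp(t_i^2v_i^TB_Nv_i)<3$. By Cauchy-Schwarz, each shifted point lies in $A$ with conditional probability at most $\sqrt{3p_N}$. Therefore,

$$\mathbb P(E_N\text{ and some }y_N\pm t_iv_i\text{ lies in }A)\le4n^2\sqrt{3/K}\le0.01. \tag{11}$$

Suppose that the iteration is not successful, so that $E_N$ holds. Suppose also that none of the events in (5), (10) and (11) occurs. Applying (3) at $y_N$, with the appropriate sign of $t_i$, we find

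$$f(x)-\sigma<f(x)+98\sigma-t_i|g(y_N)^Tv_i|+\sigma/2 .$$

Hence $(g(y_N)^Tv_i)^2\le10^4\sigma(1+\lambda_N(v_i))$. By (9),

$$\gamma(y_N)^2\le10^4n\sigma(1+100/\eta)\le\epsilon^2 .$$

The excluded events have total probability at most $0.08$. □

**Theorem 2.2**

Assume (A), and let $\Delta>0$. Then:

(a) The expected number of evaluations until either $f(x^k)\le f(x^0)-\Delta$, or a candidate satisfies $\gamma(z^k)\le\epsilon$, is

$$O(n^4\ell^4+n^6\ell^5\Delta/\epsilon^2). \tag{12}$$

(b) Suppose that $f(x^0)-\inf f\le\Delta$. Stop after an iteration chosen independently and uniformly among the first $10\lceil\Delta/\sigma\rceil$. With probability at least $0.8$, it reports a candidate with $\gamma\le\epsilon$. The number of evaluations is always bounded by (12).

(c) Suppose that $f\ge0$ and $\bar f=2f(x^0)>0$. Suppose also that, for a known $\kappa\ge1$,

$$\gamma(y)^2\ge2f(y)/\kappa\qquad\text{whenever }f(y)\le\bar f. \tag{13}$$

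Use $\epsilon^2=f(x^k)/\kappa$ at iteration $k$. Then, for $0<\delta\le1/2$, the expected number of evaluations until $f(x^k)\le\delta f(x^0)$ is $O(n^6\ell^5\kappa\ln(1/\delta))$.

**Proof.**

Call an iteration *good* if the alternative in Theorem 2.1 holds. The expected wait for each good iteration is at most $10/9$. After $\lceil\Delta/\sigma\rceil$ good iterations, one of the two events in (a) has occurred. Since $1/\sigma=C^2n^2\ell/\epsilon^2$, this proves (a).

In (b), at most $\Delta/\sigma$ iterations are successful. So the chosen iteration is successful with probability at most $0.1$, and fails to be good with probability at most $0.1$.

In (c), a candidate satisfies $f(z^k)>f(x^k)-\sigma>f(x^k)/2$. If also $f(z^k)<f(x^k)+98\sigma$, then (13) gives $\gamma(z^k)>\epsilon$. Thus every good iteration is successful, and multiplies $f$ by at most $1-1/(C^2n^2\ell\kappa)$. The bound follows. □

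**Corollary 2.1**

Let $f=\frac12\|F\|^2$, with $F\in C^1$ and $0<\epsilon^2\le f(x^0)$. Suppose that, for some $S$ with singular values in $[r_0,r_1]$, the Jacobian of $G(y)=F(Sy)$ is bounded by $M$ and is $L$-Lipschitz on $\mathbb R^n$. Let $S$ be normalized so that $M^2+2L\|F(x^0)\|\le1$.

Then parts (a) and (b) of Theorem 2.2 apply with $\bar f=2f(x^0)$ and $\Delta=f(x^0)$, and $\|S^TJ^TF\|\le\gamma$. If, moreover, $\|G'^TG\|^2\ge\|G\|^2/\kappa$ wherever $\frac12\|G\|^2\le\bar f$, with $\kappa\ge1$ known, then part (c) applies.

**Proof.**

Let $\|u\|\le1$. The derivative of $\frac12\|G(y+tu)\|^2$ is locally Lipschitz. Its second derivative is almost everywhere at most $M^2+L\|G(y+tu)\|$, which is at most 1 below the level $\bar f$. Hence $Su\in V$, and all the assertions follow. □

**Remark.**

Formula (4) has a geometrical interpretation. The expected value of $B_{j+1}-B_j$ is $-\beta B_j$ plus $\alpha$ times the Hessian of the Gaussian average of $w$. The first term widens the distribution in all directions. Along a direction of $V$, the second term cannot stop this early, unless the samples are likely to find a lower point. A wide distribution which finds no lower point must consist mostly of nearly stationary points.

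Updates of this kind come from Gaussian adaptation [11], covariance matrix adaptation [5] and natural gradient methods [9, 19]. Our contribution is the worst-case guarantee.

## 3. DETERMINISTIC ALGORITHMS

A deterministic algorithm starts at $x^0=0$ and chooses each evaluation point $x^i$ as a function of the values and gradients at the earlier points. It may know $r_0$, $r_1$, $\epsilon$ and $\Delta$. Its output counts as an evaluation point.

**Theorem 3.1**

There are absolute constants $\epsilon_0,\Delta_0,C_0>0$ with the following property. Let $q\ge1$ be an integer and $n=20q$. For every deterministic algorithm, there are $f\in C^1(\mathbb R^n)$ and a symmetric matrix $S$, with eigenvalues in $[e^{-C_0n},1]$, such that:

(a) $f(S\,\cdot)$ has a 1-Lipschitz gradient, and $f(0)-\inf f\le\Delta_0$.

(b) $\|Sg(x^i)\|>\epsilon_0$ for $i=0,\dots,2^q-1$.

On this class, Theorem 2.2(b) needs only $O(n^{11})$ evaluations.

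**Proof.**

We build a function $\psi$ without stationary points, whose only way down passes through $2^q$ hidden channels in succession. We then replace it by a function which is bounded below and gives the algorithm the same data. The basic piece, a cone with one hidden channel, is an idea of Kornowski and Shamir [12].

*(i) One channel.*

Let $a(t)=1-2\max\{0,1000t-999\}^3$, which is concave and $C^2$. For a unit vector $u$, put

$$A_u(x)=a(u^Tx/\|x\|),\qquad h_u(x)=\|x\|A_u(x),\qquad h_u(0)=0 .$$

Write $t=u^Tx$, and let $\rho$ be the distance from $x$ to the axis $\mathbb Ru$. On this axis, $h_u=-t$. Off the axis, with $\theta=t/\|x\|$, concavity of $a$ gives

$$\partial_\rho h_u=\frac\rho{\|x\|}\big(a(\theta)-\theta a'(\theta)\big)\ge\frac\rho{\|x\|}. \tag{14}$$

By homogeneity, $\|\nabla h_u\|$ lies between two positive constants away from $0$.

Fix a smooth nonincreasing function $\chi$, equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/2,\infty)$. The function

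$$-t+(1-\chi(\|x\|))(h_u(x)+t) \tag{15}$$

is $C^2$ and equals $h_u$ for $\|x\|\ge1/2$. Its derivative along $u$ is $-1$ on the axis and wherever $\chi(\|x\|)=1$. Elsewhere its $\rho$-derivative is positive. So it has no stationary point.

*(ii) Two channels in succession.*

Define $P_0(x)=\|x\|-b(x)$, where

$$b(x)=\chi(t-\tfrac14)\big(\|x\|-h_u(x)\big)+\big(1-\chi(t-\tfrac14)\big)\chi(t-1)\chi(\rho)\big(\|x\|+1-\|x-u\|\big).$$

The function $b$ vanishes outside $\{0\le t\le3/2,\ \rho\le\min(t,1/2)\}$. Let $\Omega_0$ and $\Omega_1$ be the balls of radius $1/4$ about $0$ and $u$. Then $P_0=h_u$ on $\Omega_0$, and $P_0=\|x-u\|-1$ on $\Omega_1$.

We have $\partial_\rho b\le0$, by (14) and because $\|x-u\|\le\|x\|$ for $t\ge1/2$. Thus $\partial_\rho P_0\ge\rho/\|x\|$. On the axis, $P_0=-t$ for $t\le1$, and $P_0=t-2\chi(t-1)$ for $t\ge1$. Hence $P_0>-1$ except at $u$, and $\nabla P_0\ne0$ away from $0$ and $u$.

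We also need the inequality

$$\nabla P_0(x)^T(x-u)>0\qquad\text{if }|t-1|\le\rho/10,\ x\ne u. \tag{16}$$

If $\rho\ge1/2$, then $\nabla P_0=x/\|x\|$ and $x^T(x-u)\ge\rho^2-|t-1|>0$. If $\rho<1/2$, then locally

$$P_0=(1-\chi(\rho))\|x\|+\chi(\rho)(\|x-u\|-1).$$

This gives (16) at once for $\rho<1/4$. For $1/4\le\rho<1/2$, we have $\rho\,\partial_\rho P_0\ge\rho/8$ and $|(t-1)\partial_tP_0|\le\rho/10$, so (16) holds again.

Now take a unit vector $v\perp u$, and put

$$P_1(x)=(P_0(x)+1)A_v(x-u)-1 .$$

Outside the cone $v^T(x-u)\ge0.999\|x-u\|$, we have $P_1=P_0$. Inside it, (16) applies, so the derivative of $P_1$ along $x-u$ is nonzero unless $A_v(x-u)=0$. In that case $\nabla P_1=(P_0+1)\nabla A_v(x-u)\ne0$. Thus $\nabla P_1\ne0$ away from $0$ and $u$.

For $\|x\|\ge4$,

$$P_1(x)-h_v(x)=A_v(x-u)-1+\|x\|\big(A_v(x-u)-A_v(x)\big).$$

Since $A_v$ is $C^2$ and homogeneous of degree 0, this difference is bounded and its gradient is $O(1/\|x\|)$. Set

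$$P=h_v+\chi(\|x\|/\Lambda)(P_1-h_v).$$

For a large enough constant $\Lambda\ge16$, the function $P$ is $C^2$ and has nonzero gradient away from $0$ and $u$. It equals $h_u$ on $\Omega_0$, $h_v(x-u)-1$ on $\Omega_1$, and $h_v$ for $\|x\|\ge\Lambda/2$.

All these functions are invariant under rotations fixing $u$ and $v$. So bounds on their first two derivatives in dimension 4 hold in every higher dimension, and $\Lambda$ is absolute.

*(iii) Recursion.*

A *block of depth 0 with exit $u$* is the function (15). To obtain a *block of depth $d$ with exit $v$*, take $u\perp v$ and two blocks $\psi_1,\psi_2$ of depth $d-1$, with exits $u$ and $v$ respectively. Replace $P$ by $\frac14\psi_1(4x)$ on $\Omega_0$, and by $\frac14\psi_2(4(x-u))-1$ on $\Omega_1$. If $\tilde P$ is the result, the new block is $\tilde P(\Lambda x)/\Lambda$.

By induction, a block with exit $v$ is $C^2$ and equals $h_v$ for $\|x\|\ge1/2$. The rescalings preserve the norms of gradients. By compactness, there are absolute constants $0<c_1\le1\le C_1$ such that every block $\psi$ of depth $q$ satisfies

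$$c_1\le\|\nabla\psi\|\le C_1,\qquad\|\nabla^2\psi\|\le L_0:=C_1(4\Lambda)^q. \tag{17}$$

Such a block is described by a binary tree with $Q=2^q$ leaves. Let $v_1,\dots,v_Q$ be the exits of the leaves, from left to right, and let $o_1=0,o_2,\dots,o_Q$ be their centers.

Consider a node whose children have leaves $j_0,\dots,j_1$ and $j_1+1,\dots,j_2$. At this node $u=v_{j_1}$ and $v=v_{j_2}$, and the local points $0$ and $u$ correspond to $o_{j_0}$ and $o_{j_1+1}$. In particular, $o_j$ depends only on $v_1,\dots,v_{j-1}$, and $v_j$ has to be orthogonal to at most $q$ earlier exits.

*(iv) The exits are found one at a time.*

Choose $v_1,\dots,v_Q$ successively and uniformly, subject to these orthogonality conditions. We answer the query $x^i$ by descending the tree as follows.

At a node, go left if the point lies in the local $\Omega_0$. Go right if $j_1\le i$ and it lies in the local $\Omega_1$. Otherwise stop, and use the appropriately rescaled and shifted function

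- $P$, if $j_2\le i$;
- $P_0$, if $j_1\le i<j_2$;
- $\|\cdot\|$, if $i<j_1$.

At a leaf, use (15).

Every visited node has $j_0\le i+1$, so this answer uses only $v_1,\dots,v_{i+1}$. Consequently, $x^i$ depends only on $v_1,\dots,v_i$. By the description of the supports in (ii), the answers are the true values and gradients of $\psi$, provided that

$$v_j^T(x^i-o_l)\le\tfrac12\|x^i-o_l\|\qquad\text{for all }0\le i<j\le Q,\ 1\le l\le j. \tag{18}$$

Given the earlier exits, $x^i-o_l$ is fixed, and $v_j$ is uniform on the unit sphere of a subspace of dimension at least $19q$. By the standard bound for spherical caps, each inequality in (18) fails with probability at most $e^{-19q/8}$. Since $Q^3e^{-19q/8}<1$, we can fix exits for which (18) holds.

Taking $j=Q$ and $l=1$ in (18), we see that $\psi(x^i)=\|x^i\|$ whenever $\|x^i\|\ge1/2$. On the ball of radius $1/2$ we have $|\psi|\le C_1$. Hence

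$$\psi(0)\le C_1,\qquad\psi(x^i)\ge-C_1\quad(0\le i<Q). \tag{19}$$

*(v) The hidden scaling.*

There is a unit vector $\nu$ such that, for all $i,j<Q$,

$$|\nu^T(x^i-x^j)|\ge\frac{\|x^i-x^j\|}{Q^2\sqrt n},\qquad|\nu^T\nabla\psi(x^i)|\le\tfrac12\|\nabla\psi(x^i)\| .$$

Indeed, a uniform $\nu$ violates the first condition with probability at most $Q^{-2}$ for each pair, and the second with probability at most $2e^{-n/8}$ for each $i$. The sum is less than 1.

Put $R_0=8L_0Q^2\sqrt n$, which is at most $e^{C_0n}$ for an absolute $C_0$. Let

$$S=I-(1-1/R_0)\nu\nu^T,\qquad y^i=S^{-1}x^i,\qquad g^i=S\nabla\psi(x^i).$$

Then $c_1/2<\|g^i\|\le C_1$ and $\|y^i-y^j\|\ge8L_0\|x^i-x^j\|$. Define $l_i(y)=\psi(x^i)+(g^i)^T(y-y^i)$. By (17),

$$\|g^i-g^j\|\le\tfrac18\|y^i-y^j\|,\qquad|l_j(y^i)-\psi(x^i)|\le\tfrac1{16}\|y^i-y^j\|^2 .$$

Therefore, for every $y$,

$$l_j(y)-l_i(y)\le\tfrac3{16}\big(\|y-y^i\|+\|y-y^j\|\big)^2\le\tfrac12\|y-y^i\|^2+\tfrac12\|y-y^j\|^2. \tag{20}$$

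We now use the extension formula of [1]; see also [3]. With conv denoting the convex envelope, let

$$U(y)=\min_i\{l_i(y)+\tfrac12\|y-y^i\|^2\},\qquad H=\operatorname{conv}\big(U+\tfrac12\|\cdot\|^2\big)-\tfrac12\|\cdot\|^2 .$$

The centered second differences of $U+\frac12\|\cdot\|^2$ with increment $s$ are at most $2\|s\|^2$. Translating convex combinations shows that the same holds for its envelope. Thus $H-\frac12\|\cdot\|^2$ is concave and $H+\frac12\|\cdot\|^2$ is convex, so $H$ has a 1-Lipschitz gradient.

By (20), $l_j(y)-\frac12\|y-y^j\|^2$ lies below $U$, and it becomes affine when $\frac12\|y\|^2$ is added. Hence

$$l_j(y)-\tfrac12\|y-y^j\|^2\le H(y)\le l_j(y)+\tfrac12\|y-y^j\|^2 .$$

It follows that $H(y^j)=\psi(x^j)$ and $\nabla H(y^j)=g^j$. Also, $\inf U+\frac12\|\cdot\|^2$ is a convex minorant of $U+\frac12\|\cdot\|^2$. So, by (19), $H\ge\inf U\ge-C_1-C_1^2/2$.

The function $f(x)=H(S^{-1}x)$ gives the algorithm the same data as $\psi$, and so produces the same points $x^i$. The theorem follows with $\epsilon_0=c_1/2$ and $\Delta_0=2C_1+C_1^2/2$. □

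## 4. CONCLUSIONS

For finding approximate stationary points of smooth nonconvex functions, not knowing the right linear variables costs at most a factor polynomial in the dimension and in the logarithm of the scaling range. Under the gradient inequality (13), the same holds for driving the residual to zero. No deterministic rule based on values and gradients has the first of these properties, however it chooses its scaling and its search curve.

These are complexity results, and we report no numerical experiments. The exponents and constants in (12) are far too large for practical use, and we do not claim that they are sharp. Corollary 2.1 needs a bound on the scaled Jacobian as well as a Lipschitz constant. The matrix in Theorem 3.1 is not required to be diagonal, so that theorem leaves room for deterministic methods when the unknown scaling is known to be diagonal.

We do not know the least possible power of $n$ in (12), or whether the dependence on $\ln R$ can be made additive. It would also be interesting to compete with unknown scalings which, like that of [16], vary from point to point.
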